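# MINIMAX ESTIMATION OF THE CONDITIONAL HAZARD FUNCTION AT A GAUSSIAN FUNCTIONAL INDEX WITHOUT SMOOTHNESS IN THE COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the hazard of a lifetime $Y$ given an index $\langle\theta,X\rangle$ of a Hilbert-valued covariate, where $\theta$ is a nondegenerate centred Gaussian vector independent of the data. On a time interval where survival is bounded below, the density of $Y$ given $X$ is Hölder in time, of non-integer order $\beta$, and only measurable in $X$. For independent data, the minimax density-weighted squared risk has exact order*

$$n^{-2\beta/(2\beta+1)}\sum_{N=1}^n N^{-1-1/(2\beta+1)}\,\mathbb E[1/D_N],$$

*where $D_N$ is the distance from $X$ to the nearest of $N$ independent copies, in the norm induced by $\theta$. This holds for every design with $\mathbb E[1/D_1]<\infty$. For infinite-dimensional Gaussian curves it is the rate of a hazard without covariate, and it persists under summable α-mixing. We also characterize the nonatomic designs that allow uniformly consistent estimation in mean square. Under a moment condition and fast polynomial decay of the mixing coefficients and small ball probabilities, we give an almost complete rate that is uniform over almost every translate of a finite-dimensional set of indices. Prescribed indices are not covered.*

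**Keywords:** *conditional hazard; dependent data; functional index; minimax rate; small ball probability.*

**Mathematics subject classification:** *62G05; 62G20; 62C20; 62R10.*

## 1. INTRODUCTION

Nonparametric estimation with a functional covariate is slow because small balls have very small probability. For the usual Gaussian curves, the optimal rates are slower than any power of $n$ [1, 2]. The single functional index approach [3] conditions instead on one real variable $\langle\theta,X\rangle$. It was applied to conditional densities in [4, 5].

Omari, Merouan and Mechab [6] state an almost complete rate for a local linear hazard estimator under α-mixing, uniformly over a set of indices. At each index they assume Hölder regularity of order $a_1$ in the covariate and $a_2$ in time. For a finite-dimensional set of indices, with index densities bounded above and below, their optimized rate is $(\log n/n)^{1/(2+1/a_1+1/a_2)}$. This exponent is minimax for a hazard with a real covariate [7]. Recent work on dependent functional data also relies on smoothness in the covariate [8].

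In an identifiable single index model, only one direction is the true one. At every other index, the target is a hazard in which the remaining directions of $X$ have been averaged out. A theorem that is uniform in $\theta$ is mostly about these projected laws, which also underlie random projection methods [9]. We ask what it really costs to condition on such an index, when nothing is assumed about the dependence of $Y$ on $X$.

At a prescribed index with a continuous law, uniformly consistent estimation is then impossible (see [10, Chapter 3]). At a Gaussian index, with Hölder smoothness in time only, we obtain three results.

- For independent data and density-weighted squared loss, we find the order of the minimax risk for every design with a finite inverse distance moment. The constants do not depend on the design, and one estimator attains the bound for all designs. Small balls of low probability now make the problem easier. When the dimension of the design exceeds $2\beta+1$, the covariate costs nothing in rate, even under summable mixing.
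- For a nonatomic design and any mixing rate, uniform consistency in mean square is possible exactly when the law of $X$ given the index is almost surely nonatomic.
- Under stronger mixing and small ball conditions, the term $1/a_1$ disappears from the exponent of [6], up to an arbitrarily small loss, on almost every translate of a finite-dimensional index set.

The regularity of typical projections is a classical idea, due to Marstrand [11] and Kaufman [12]. It was developed in [13-15] and, for Gaussian local times, in [16]. We use the Fourier computation of that literature. Lemma 4 adapts the slicing argument of [14, Chapter 10]. Related results on injective and singular projections are in [17, 18], and we claim no novelty for the geometric content of that lemma. The lower bounds use the van Trees method [19] and nested greedy partitions in the spirit of [20]. To our knowledge, the minimax formula, the estimator that attains it and the consistency criterion are new.

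Section 2 defines the model and the estimator, and Section 3 lists the assumptions. Section 4 contains the results and Section 5 concludes. The lemmas are proved in the appendix.

## 2. SINGLE INDEX MODEL AND ESTIMATOR

Let $\mathcal H$ be a real separable Hilbert space. Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence in $\mathcal H\times[0,\infty)$, with each term distributed as $(X,Y)$. The law $\mu$ of $X$ is called the design. The mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $l\ge1$, events $A$ determined by the observations up to time $l$, and events $B$ determined by those from time $l+k$ on.

Write $f(y|x)$ for the density of $Y$ given $X=x$ on $[0,1]$, and $\nu_\theta$ for the law of $\langle\theta,X\rangle$. Put

$$f_\theta(y|t)=\mathbb E[f(y|X)\mid\langle\theta,X\rangle=t],\qquad h_\theta(y|t)=\frac{f_\theta(y|t)}{1-\int_0^yf_\theta(u|t)\,du}.$$

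For $t=\langle\theta,x\rangle$, this is the hazard $h^x_\theta(y)$ of [6]. When $\nu_\theta$ has a density $p_\theta$, we have $h_\theta=q_\theta/G_\theta$, where

$$q_\theta(t,y)=p_\theta(t)f_\theta(y|t),\qquad G_\theta(t,y)=p_\theta(t)-\int_0^yq_\theta(t,u)\,du .$$

Let $\gamma$ be a centred Gaussian law on $\mathcal H$ with injective covariance operator $\Gamma$. It defines the norm $\|x\|_\Gamma=\langle\Gamma x,x\rangle^{1/2}$. We set

$$\phi_x(\rho)=\mu\{x':\|x-x'\|_\Gamma\le\rho\},\qquad \psi_x(r)=\int e^{-r^2\|x-x'\|_\Gamma^2/2}\,\mu(dx'),$$

and write $\phi(\rho)$ and $\psi(r)$ for their averages over $x\sim\mu$. The variable $D_N$ is the $\|\cdot\|_\Gamma$-distance from $X$ to the nearest of $N$ independent copies of $X$.

Now take $\theta\sim\gamma$ independent of $X$, and let $T=\langle\theta,X\rangle$. Let $X^*$ be a conditionally independent copy of $X$ given $(\theta,T)$. We denote the law of $(X,X^*)$ by $Q$ and put

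$$\Delta(\mu)=\mathbb P(X=X^*).$$

Thus $\Delta(\mu)=0$ exactly when the law of $X$ given $(\theta,T)$ is almost surely nonatomic.

To define the estimator, fix the constants $\beta,L,\delta$ of (A2) below and put $\kappa=1/(2\beta+1)$. Let $\Pi_j$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $2^j$ equal intervals. Denote its kernel by $\Pi_j(y',y)$, extended by zero to $y'>1$. For $z\ge0$, define an element of $\mathcal K=\mathbb R\oplus L^2[0,1]$ by

$$U(Y,z)=\begin{cases}0,& z<1,\\ (1,\Pi_j(Y,\cdot)),&2^j\le z^\kappa<2^{j+1},\ j\ge0.\end{cases}$$

Given $n'\le n$ and a function $z(x,r)$, let

$$\big(\hat p_\theta(t),\hat q_\theta(t,\cdot)\big)=\frac1{2\pi}\int_{\mathbb R}e^{-irt}\,\frac1{n'}\sum_{l=1}^{n'}e^{ir\langle\theta,X_l\rangle}\,U\big(Y_l,z(X_l,r)\big)\,dr. \tag{1}$$

Put $\hat G_\theta(t,y)=\hat p_\theta(t)-\int_0^y\hat q_\theta(t,u)du$. The estimator $\hat h_\theta$ is $\hat q_\theta/\hat G_\theta$ truncated to $[0,L/\delta]$, and is zero when $\hat G_\theta\le0$. We use three choices.

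(E1) $n'=\lfloor n/2\rfloor$ and $z(x,r)=\sum_{l=n'+1}^{2n'}e^{-r^2\|x-X_l\|_\Gamma^2/2}$.

(E2) $n'=n$ and $z(x,r)=n\psi(r)$.

(E3) $n'=n$ and $z(x,r)=n\,\mathbf 1\{|r|\le n^{\varepsilon/3}\}$, for a given $\varepsilon\in(0,1]$.

In (E1), each observation has its own time resolution at each frequency $r$. That resolution is set by a soft count of its neighbours within distance $1/|r|$.

## 3. ASSUMPTIONS

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\beta,L,\delta$.

(A1) The design $\mu$ has no atom.

(A2) The numbers $\beta>0$, $L>0$ and $\delta\in(0,1)$ are fixed, and $\beta$ is not an integer. The law of $Y$ given $X=x$ has a jointly measurable density $f(y|x)$ on $[0,1]$. For every $x$,

$$\|f(\cdot|x)\|_{C^\beta[0,1]}\le L,\qquad \int_0^1f(y|x)\,dy\le1-\delta ,$$

where the Hölder norm includes the supremum norm.

(A3) $\mathbb E[1/D_1]=\iint\|x-x'\|_\Gamma^{-1}\mu(dx)\mu(dx')<\infty$.

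(A4) $\mathbb E\|X\|<\infty$. For some $b>1$, $\phi(\rho)=O(\rho^b)$ as $\rho\to0$, and $\alpha(k)=O(k^{-b})$. For some $D\ge0$, the set $\Theta\subset\mathcal H$ can be covered by $O(\eta^{-D})$ balls of $\mathcal H$ of radius $\eta\le1$.

For a sequence $a=(a_k)$ decreasing to zero, define the minimax risks

$$R_n^0(\mu,a)=\inf_{\hat h}\sup\ \mathbb E\iiint_0^1(\hat h_\theta-h_\theta)^2(y|t)\,dy\,\nu_\theta(dt)\,\gamma(d\theta),$$

$$R_n(\mu,a)=\inf_{\hat h}\sup\ \mathbb E\iiint_0^1(\hat h_\theta-h_\theta)^2(y|t)\,dy\,p_\theta(t)\,\nu_\theta(dt)\,\gamma(d\theta).$$

The suprema are over stationary sequences with design $\mu$ that satisfy (A2) and $\alpha(k)\le a_k$. The infima are over all jointly measurable families of estimators $(\hat h_\theta)$ based on $n$ observations, and these may depend on $\mu$. The case $a=0$ is that of independent data.

*Comments on assumptions:* Condition (A2) imposes no regularity in $x$ and no single index structure. Its smoothness in time concerns the law given the whole curve, and is inherited by every $f_\theta$.

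Condition (A3) implies (A1). It also implies that $p_\theta$ exists for almost every $\theta$, with $\iint p_\theta^2\,dt\,d\gamma<\infty$ (see (5)). We use $R_n$ only under (A3). Its extra weight $p_\theta$ is the usual way of handling a small denominator.

Finally, the law of the data does not depend on the random index. If $Y$ follows a single index model, the true index may be one of the exceptional indices.

## 4. MAIN RESULTS: MINIMAX RISK AND UNIFORM ALMOST COMPLETE CONVERGENCE

For $v\ge0$, put

$$\omega_n(v)=\min\{v,\ n^{\kappa-1}v^\kappa\},\qquad\text{where } n^{\kappa-1}=n^{-2\beta/(2\beta+1)}.$$

**Theorem 1.** Assume (A2) and (A3), and let $n\ge2$.

(i) For independent data,

$$R_n(\mu,0)\asymp\int\!\!\int_0^\infty\omega_n(\phi_x(\rho))\,\frac{d\rho}{\rho^2}\,\mu(dx)\asymp n^{-\frac{2\beta}{2\beta+1}}\sum_{N=1}^nN^{-1-\kappa}\,\mathbb E[1/D_N]. \tag{2}$$

The constants depend only on $\beta,L,\delta$. The upper bound is attained by (E1), which does not use $\mu$.

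(ii) If $\sum_k a_k<\infty$, then

$$R_n(\mu,0)\le R_n(\mu,a)\le C\Big(1+\sum_ka_k\Big)\int_0^\infty\omega_n(\phi(\rho))\,\frac{d\rho}{\rho^2}.$$

*Proof:* We use the following three lemmas.

**Lemma 1.** Under (A2) and (A3), the weighted risk of (E1) for independent data is at most $C$ times the double integral in (2). The weighted risk of (E2) satisfies the upper bound in (ii).

**Lemma 2.** There is an integer $j_0=j_0(\beta)\ge0$ with the following property. For finitely many $j\ge j_0$, let $\mathcal A_j$ be a finite family of disjoint Borel sets, each of $\mu$-measure at most $v_j=2^{j(2\beta+1)}/n$. Then

$$R_n^0(\mu,0)\ge c\sum_j2^{-2j\beta}\sum_{A\in\mathcal A_j}Q(A\times A),$$

and, under (A3),

$$R_n(\mu,0)\ge c\sum_j2^{-2j\beta}\sum_{A\in\mathcal A_j}\iint_{A\times A}\frac{\mu(dx)\mu(dx')}{\|x-x'\|_\Gamma}.$$

**Lemma 3.** Under (A1), for every $v>0$,

$$\sup_{\mathcal A}\sum_{A\in\mathcal A}\iint_{A\times A}\frac{\mu(dx)\mu(dx')}{\|x-x'\|_\Gamma}\ge\frac1{486}\int\!\!\int_0^\infty\min\{v,\phi_x(\rho)\}\,\frac{d\rho}{\rho^2}\,\mu(dx),$$

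where $\mathcal A$ ranges over finite families of disjoint Borel sets of measure at most $v$.

Lemma 1 gives both upper bounds. The first inequality in (ii) holds because independent sequences belong to the class. By Lemmas 2 and 3,

$$R_n(\mu,0)\ge c\int\!\!\int_0^\infty\sum_{j\ge j_0}\min\Big\{\frac{2^j}n,\ 2^{-2j\beta}\phi_x(\rho)\Big\}\frac{d\rho}{\rho^2}\,\mu(dx).$$

A term with $2^j\asymp\max\{1,(n\phi_x(\rho))^\kappa\}$ is at least $c\,\omega_n(\phi_x(\rho))$. This proves the first equivalence in (2).

For the second, note that

$$\mathbb E[1/D_N]=\int\!\!\int_0^\infty\big[1-(1-\phi_x(\rho))^N\big]\frac{d\rho}{\rho^2}\,\mu(dx).$$

For $0\le v\le1$ we have $1-(1-v)^N\asymp\min\{1,Nv\}$. Splitting the sum at $N=1/v$ gives

$$\sum_{N\le n}N^{-1-\kappa}\min\{1,Nv\}\asymp n^{1-\kappa}\omega_n(v),$$

which completes the proof. ∎

**Corollary 1.** Assume (A2) and $\sum_k a_k<\infty$. Here the constants may also depend on $\mu,\Gamma,a$.

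(i) Under (A3), $R_n(\mu,0)\asymp n^{-2\beta/(2\beta+1)}$ if and only if $\sum_{N\ge1}N^{-1-\kappa}\mathbb E[1/D_N]<\infty$.

(ii) If $\phi(\rho)=O(\rho^d)$ for some $d>2\beta+1$, then $R_n(\mu,a)\asymp n^{-2\beta/(2\beta+1)}$. This covers every Gaussian design whose covariance has infinite rank.

(iii) Suppose that $\phi_x(\rho)\asymp\rho^d$ for some $d>1$, uniformly in $\rho\le1$ and $\mu$-almost every $x$. Then

$$R_n(\mu,a)\asymp\begin{cases}n^{-(d-1)/d},&d<2\beta+1,\\ n^{-2\beta/(2\beta+1)}\log n,&d=2\beta+1,\\ n^{-2\beta/(2\beta+1)},&d>2\beta+1.\end{cases}$$

The rate in (ii) is the classical rate for a hazard with no covariate. The next theorem drops (A3) and uses the unweighted risk.

**Theorem 2.** Assume (A1) and (A2), and let $a_k\to0$. Then

$$c\,\Delta(\mu)\le\liminf_nR_n^0(\mu,a)\le\limsup_nR_n^0(\mu,a)\le C\,\Delta(\mu).$$

Hence $R_n^0(\mu,a)\to0$ if and only if the law of $X$ given $(\theta,\langle\theta,X\rangle)$ is almost surely nonatomic.

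*Proof:* For the lower bound, apply Lemma 2 at the single level $j_0$, with a partition of $\mathcal H$ into $n$ sets of measure $1/n$. The sets $A\times A$ cover the diagonal, so their $Q$-measures sum to at least $\Delta(\mu)$. The upper bound is Lemma 5, whose proof rests on Lemma 4. ∎

**Lemma 4.** Assume (A1).

(i) Off the diagonal, $Q$ is absolutely continuous with respect to $\mu\otimes\mu$.

(ii) For $\gamma$-almost every $\theta$, the law of $X$ given $\langle\theta,X\rangle=t$ is a point mass for almost every $t$ with respect to the singular part of $\nu_\theta$.

(iii) Condition (A3) implies $\Delta(\mu)=0$.

**Lemma 5.** Under the assumptions of Theorem 2, $\limsup_nR_n^0(\mu,a)\le C\Delta(\mu)$.

By Lemma 4(ii), uniform consistency forces almost every index to have a density. A density alone is not enough: a design with a density on a line has $\Delta(\mu)=1$.

Our last result has the form of the theorem of [6]. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|Z_n|>Ku_n)<\infty$ for some constant $K$.

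**Theorem 3.** For $\varepsilon\in(0,1]$ and $D\ge0$ there is $b_0=b_0(\varepsilon,\beta,D)$ with the following property. Assume (A2) and (A4) with $b\ge b_0$. Then, for $\gamma$-almost every $\theta_0$, the functions $p_\theta$ and $q_\theta$ have continuous versions for all $\theta\in\theta_0+\Theta$, and the estimator (E3) satisfies

$$\sup_{\theta\in\theta_0+\Theta}\ \sup_{t\in\mathbb R}\ \sup_{y\in[0,1]}\ p_\theta(t)\,\big|\hat h_\theta(y|t)-h_\theta(y|t)\big|=O_{a.co.}\big(n^{-\frac\beta{2\beta+1}+\varepsilon}\big).$$

The product is zero where $p_\theta(t)=0$.

*Proof:* In this proof and in Lemmas 6 and 7, constants may also depend on $\varepsilon$, $\Gamma$, $\Theta$, the law of the sequence and, once it is fixed, $\theta_0$. Put $r_n=n^{\varepsilon/3}$, $M=3/\varepsilon$ and

$$\Phi(\theta_0,r)=\sup_{\theta\in\theta_0+\Theta}\ \sup_{y\in[0,1]}\Big\{\big|\mathbb Ee^{ir\langle\theta,X\rangle}\big|+\big|\mathbb E[e^{ir\langle\theta,X\rangle}f(y|X)]\big|\Big\}.$$

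**Lemma 6.** Under the assumptions of Theorem 3, $\int(1+|r|)^M\Phi(\theta_0,r)\,dr<\infty$ for $\gamma$-almost every $\theta_0$.

**Lemma 7.** Under the assumptions of Theorem 3, for every $\theta_0$,

$$\sup_{\theta\in\theta_0+\Theta}\sup_{t,y}\big\{|\hat p_\theta-\mathbb E\hat p_\theta|+|\hat q_\theta-\mathbb E\hat q_\theta|\big\}=O_{a.co.}(n^{-\beta\kappa+\varepsilon}).$$

Fix $\theta_0$ as in Lemma 6. Fourier inversion gives the continuous versions. The frequencies $|r|>r_n$ contribute $O(r_n^{-M})=O(1/n)$ to the biases of $\hat p_\theta$ and $\hat q_\theta$. By (3), the other frequencies contribute $O(r_nn^{-\beta\kappa})$. Both bounds are uniform in $\theta,t,y$. Lemma 7 and the ratio inequality (7) finish the proof. ∎

By Lemma 6, $p_\theta$ and $q_\theta$ have $\lfloor M\rfloor$ derivatives in $t$, bounded uniformly over $\theta_0+\Theta$. On these translates, wherever $p_\theta$ is bounded below, smoothness in the covariate is therefore a consequence of the design.

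## 5. CONCLUSION

At a Gaussian index, the geometry of the design replaces smoothness in the covariate. For independent data, the nearest neighbour distances determine the weighted minimax risk of the conditional hazard up to constants. For infinite-dimensional Gaussian curves, conditioning on the index does not change the rate, even under summable strong mixing.

These results say nothing about a prescribed index. The two bounds of Theorem 1(ii) agree in cases (ii) and (iii) of Corollary 1, but we do not claim that they agree for every design. We have not optimized $b_0$ or the factor $n^\varepsilon$ in Theorem 3.

## 6. APPENDIX

We first collect four tools and an exponential inequality.

*Piecewise polynomials.* The range of $\Pi_j$ has an orthonormal basis of rescaled Legendre polynomials. They are bounded by $C2^{j/2}$, and at most $\lfloor\beta\rfloor+1$ of them are nonzero at any point. Together with Taylor's formula, this gives

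$$\|\Pi_j(Y,\cdot)\|_2^2\le C2^j,\qquad \|\Pi_jf(\cdot|x)-f(\cdot|x)\|_\infty\le C2^{-j\beta}. \tag{3}$$

*Gaussian averaging.* Let $g$ be bounded and measurable, with values in a separable Hilbert space. Fubini's theorem and $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$ give

$$\begin{aligned}\int\big\|\mathbb E[e^{ir\langle\theta,X\rangle}g(X)]\big\|^2\gamma(d\theta)&=\iint\langle g(x),g(x')\rangle e^{-r^2\|x-x'\|_\Gamma^2/2}\mu(dx)\mu(dx')\\&\le\int\|g(x)\|^2\psi_x(r)\,\mu(dx).\end{aligned} \tag{4}$$

Take $g=\mathbf 1_A$ and integrate over $r$. Under (A3), Plancherel's theorem shows that $p_\theta\in L^2$ exists for almost every $\theta$, and that

$$\iint\mathbb P(X\in A\mid\langle\theta,X\rangle=t)^2p_\theta(t)^2\,dt\,\gamma(d\theta)=\frac1{\sqrt{2\pi}}\iint_{A\times A}\frac{\mu(dx)\mu(dx')}{\|x-x'\|_\Gamma}. \tag{5}$$

*Variance under mixing.* Let $V,V'$ be bounded Hilbert-valued variables whose σ-fields have strong mixing coefficient $\alpha$. Dehling and Philipp [21] proved that

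$$|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le C\alpha\|V\|_\infty\|V'\|_\infty$$

with an absolute constant $C$. Hence, for $V_l=V(X_l,Y_l)$,

$$\mathbb E\Big\|\frac1n\sum_{l\le n}(V_l-\mathbb EV_l)\Big\|^2\le C\,\bar a_n\|V\|_\infty^2,\qquad \bar a_n=\frac1n\Big(1+\sum_{k\le n}a_k\Big). \tag{6}$$

*Ratios.* We have $G_\theta\ge\delta p_\theta$ and $0\le h_\theta\le L/\delta$. Considering separately the cases $\hat G_\theta\ge G_\theta/2$ and $\hat G_\theta<G_\theta/2$ gives

$$G_\theta|\hat h_\theta-h_\theta|\le2|\hat q_\theta-q_\theta|+2(L/\delta)|\hat G_\theta-G_\theta|.$$

Therefore

$$p_\theta|\hat h_\theta-h_\theta|\le C\Big(|\hat q_\theta-q_\theta|+|\hat p_\theta-p_\theta|+\int_0^1|\hat q_\theta-q_\theta|(t,u)\,du\Big). \tag{7}$$

The next lemma is a standard blocking form of Bernstein's inequality.

**Lemma 8.** Let $u_l=u(X_l,Y_l)$ be real, with $|u|\le1$ and $\mathbb Eu_1^2\le v$. For an integer $1\le\ell\le n$ and $s>0$, put $\eta=\ell s/n$. Then

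$$\mathbb P\Big(\Big|\frac1n\sum_{l\le n}u_l-\mathbb Eu_1\Big|>4\sqrt{\eta(v+\eta)}\Big)\le2e^{-s}+\frac{8\alpha(\ell)}\eta .$$

*Proof:* Let $\mathcal F_l$ be generated by the observations up to time $l$, and let it be trivial for $l\le0$. Put

$$d_l=u_l-\mathbb E(u_l|\mathcal F_{l-\ell}),\qquad V_l=\mathbb E(u_l^2|\mathcal F_{l-\ell}).$$

For $|\lambda|\le1/2$ we have $\mathbb E(e^{\lambda d_l}|\mathcal F_{l-\ell})\le e^{\lambda^2V_l}$. Iterate this within each residue class modulo $\ell$, and apply Hölder's inequality across the classes. This gives

$$\mathbb E\exp\Big\{\ell^{-1}\sum_{l\le n}(\lambda d_l-\lambda^2V_l)\Big\}\le1.$$

So, for $0<\lambda\le1/2$, with probability at least $1-2e^{-s}$,

$$\Big|\frac1n\sum d_l\Big|\le\frac\lambda n\sum V_l+\frac\eta\lambda .$$

By the scalar covariance inequality, $\mathbb E(u_l|\mathcal F_{l-\ell})-\mathbb Eu_1$ and $V_l-\mathbb Eu_1^2$ both have $L^1$ norm at most $4\alpha(\ell)$. By Markov's inequality, their averages over $l$ are at most $\eta$ in absolute value, except with probability $8\alpha(\ell)/\eta$. Now take $\lambda=\frac12\sqrt{\eta/(v+\eta)}$. ∎

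*Proof of Lemma 1:* Let $\mathcal E(r)$ be the mean squared error in $\mathcal K$, averaged over $\theta\sim\gamma$, of the empirical mean inside (1) as an estimator of

$$\mathbb E\big[e^{ir\langle\theta,X\rangle}(1,f(\cdot|X))\big].$$

By (7) and Plancherel's theorem, the weighted risk is at most $C\int\mathcal E(r)\,dr$. For a fixed function $z$, let

$$g_r(x)=\mathbb E[U(Y,z(x,r))\mid X=x]-(1,f(\cdot|x)).$$

Since $2\beta\kappa=1-\kappa$, (3) gives

$$\|g_r(x)\|^2\le C\min\{1,z(x,r)^{\kappa-1}\},\qquad \|U(Y,z)\|^2\le Cz^\kappa\mathbf 1\{z\ge1\}. \tag{8}$$

Consider (E1), and condition on the second half of the sample. Bound the squared bias by (4), and the variance by independence. Writing $z=z(x,r)$, we obtain

$$\mathcal E(r)\le C\int\Big(\psi_x(r)\,\mathbb E\min\{1,z^{\kappa-1}\}+\frac1{n'}\mathbb E[z^\kappa\mathbf 1\{z\ge1\}]\Big)\mu(dx).$$

The variable $z$ has mean $\bar z=n'\psi_x(r)$ and variance at most $\bar z$. By Jensen's inequality and $z^\kappa\mathbf 1\{z\ge1\}\le z$,

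$$\mathbb E[z^\kappa\mathbf 1\{z\ge1\}]\le\min\{\bar z,\bar z^\kappa\}.$$

If $\bar z\ge1$, Chebyshev's inequality gives

$$\mathbb E\min\{1,z^{\kappa-1}\}\le(\bar z/2)^{\kappa-1}+4/\bar z\le C\bar z^{\kappa-1}.$$

As $n'\ge n/3$, it follows that $\mathcal E(r)\le C\int\omega_n(\psi_x(r))\mu(dx)$. For (E2), the bounds (4), (6) and (8) give directly $\mathcal E(r)\le C(1+\sum_k a_k)\,\omega_n(\psi(r))$.

It remains to pass from $\psi_x$ to $\phi_x$. For $r>0$,

$$\psi_x(r)\le\sum_{k\ge1}e^{-(k-1)^2/2}\phi_x(k/r).$$

The function $\omega_n$ is increasing and subadditive, and $\omega_n(\lambda v)\le\lambda^\kappa\omega_n(v)$ for $0\le\lambda\le1$. Substituting $\rho=k/r$ in each term,

$$\int_0^\infty\omega_n(\psi_x(r))\,dr\le\Big(\sum_{k\ge1}ke^{-\kappa(k-1)^2/2}\Big)\int_0^\infty\omega_n(\phi_x(\rho))\frac{d\rho}{\rho^2}.$$

The same argument applies to $\psi$ and $\phi$. ∎

*Proof of Lemma 2:* Take a compactly supported orthonormal wavelet $w$ of class $C^{\lfloor\beta\rfloor+1}$ with integral zero, and put $w_{jk}=2^{j/2}w(2^j\cdot-k)$. Choose $j_0$ so that, for $j\ge j_0$, at least $2^{j-1}$ of the $w_{jk}$ are supported in $[0,1]$. We use only those. Since $\beta$ is not an integer,

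$$\Big\|\sum c_{jk}w_{jk}\Big\|_{C^\beta}\le C\sup_{j,k}2^{j(\beta+1/2)}|c_{jk}|$$

(see [22, Chapter 6]).

Index the parameters by $\lambda=(j,k,A)$, where $A\in\mathcal A_j$. For $\xi_\lambda\in[-1,1]$ and $y\in[0,1]$, put

$$f^\xi(y|x)=f_0+c_0\sum_\lambda\xi_\lambda\,2^{-j(\beta+1/2)}\mathbf 1_A(x)w_{jk}(y),\qquad f_0=\tfrac12\min\{L,1-\delta\}.$$

The sets in each $\mathcal A_j$ are disjoint. So we can choose $c_0$, depending only on $\beta,L,\delta$, such that the perturbation has Hölder norm at most $f_0/2$ for every $x$. Spread the remaining mass $1-f_0$ uniformly on $(1,2]$. Then (A2) holds.

Give the $\xi_\lambda$ independent priors with density $\cos^2(\pi\xi/2)$. Let $S=(S_\lambda)$ be the gradient in $\xi$ of the log joint density of $\xi$ and the sample. Each prior has Fisher information $\pi^2$, and the functions $\mathbf 1_Aw_{jk}$ are orthogonal in $L^2(\mu\otimes dy)$. Hence, for real numbers $u_\lambda$,

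$$\mathbb E\Big(\sum u_\lambda S_\lambda\Big)^2\le\sum u_\lambda^2\Big(\pi^2+\frac{2c_0^2}{f_0}\,n2^{-j(2\beta+1)}\mu(A)\Big)\le C\sum u_\lambda^2. \tag{9}$$

Let $\|\cdot\|_*$ be the $L^2$ norm in $(\theta,t,y)$ that defines the risk under consideration. Any estimator $\hat h$ can be truncated to $[0,L/\delta]$ without increasing its risk. Put $\hat f_\theta=\hat h_\theta\exp(-\int_0^y\hat h_\theta)$. The same formula recovers $f_\theta$ from $h_\theta$. Therefore the error $e=\hat f_\theta-f_\theta$ satisfies $\|e\|_*\le C\|\hat h-h\|_*$.

We have $f_\theta=f_0+\sum\xi_\lambda g_\lambda$, where

$$g_\lambda(\theta,t,y)=c_02^{-j(\beta+1/2)}\,\mathbb P(X\in A\mid\langle\theta,X\rangle=t)\,w_{jk}(y).$$

The prior vanishes at $\pm1$, so integration by parts in $\xi_\lambda$ gives $\mathbb E[S_\lambda e]=g_\lambda$. Apply the Cauchy-Schwarz inequality, and then (9) to each coordinate in an orthonormal basis:

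$$\sum\|g_\lambda\|_*^2=\mathbb E\Big\langle e,\sum S_\lambda g_\lambda\Big\rangle_*\le\big(\mathbb E\|e\|_*^2\big)^{1/2}\Big(C\sum\|g_\lambda\|_*^2\Big)^{1/2}.$$

The Bayes risk is thus at least $c\sum\|g_\lambda\|_*^2$.

For the unweighted risk, $\|g_\lambda\|_*^2=c_0^22^{-j(2\beta+1)}Q(A\times A)$. For the weighted risk, $Q(A\times A)$ is replaced by the quantity (5). Summing over $k$ proves both bounds. ∎

*Proof of Lemma 3:* All distances are taken in $\|\cdot\|_\Gamma$. By tightness and monotone convergence, we may replace $\mu$ by its restriction to a compact set, also in the definition of $\phi_x$. Put $\rho_k=9^k$ and fix integers $k_0<k_1$. For a finite partition $\mathcal P$ of the compact set, let

$$V(\mathcal P)=\sum_{B\in\mathcal P}\mu(B)\min\{v,\mu(B)\}.$$

Start from a finite Borel partition $\mathcal P_{k_0}$ into cells of diameter at most $\rho_{k_0}$. For $k_0\le k<k_1$, we construct a coarsening $\mathcal P_{k+1}$ of $\mathcal P_k$, with diameters at most $\rho_{k+1}$, such that

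$$V(\mathcal P_{k+1})\ge\frac12\int\min\{v,\phi_x(\rho_k)\}\,\mu(dx). \tag{10}$$

For $B\in\mathcal P_k$, let $B^+$ be the union of the cells at distance at most $\rho_k$ from $B$. Choose a cell $B_1$ maximizing $\mu(B^+)$. Let $F_1$ be the union of all cells $B$ such that $B^+$ meets $B_1^+$. Repeat among the remaining cells, without changing the sets $B^+$, to obtain $B_2,F_2$, and so on.

The sets $F_i$ form a partition, and the sets $B_i^+$ are disjoint. Two points of $F_i$, or of $B_i^+$, are joined through at most five cells and four gaps. All these sets therefore have diameter at most $9\rho_k$.

Put $m_i=\min\{v,\mu(B_i^+)\}$. If $x\in B\subset F_i$, then $\phi_x(\rho_k)\le\mu(B^+)\le\mu(B_i^+)$. So the integral in (10) is at most $\sum_i\mu(F_i)m_i$. We split this sum into two parts.

- The terms with $\mu(F_i)\ge m_i$ sum to at most $V(\{F_i\})$.
- Every other term is at most $\mu(B_i^+)m_i$. These terms sum to at most $V(\mathcal P')$, where $\mathcal P'$ is obtained from $\mathcal P_k$ by merging each $B_i^+$ into one cell.

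One of the two partitions $\{F_i\}$ and $\mathcal P'$ thus satisfies (10).

Represent each cell of $\mathcal P_{k_0}$ by an interval whose length is its measure. Since the partitions are nested, these intervals can be laid end to end so that every cell of every $\mathcal P_k$ corresponds to an interval. Cut the line at the multiples of $v$. As $\mu$ has no atom, the cells of $\mathcal P_{k_0}$ can be split accordingly. This produces a finite family $\mathcal A$ of disjoint sets of measure at most $v$.

A cell $B$ of any $\mathcal P_k$ shares positive measure with at most $\mu(B)/v+2$ of these sets. By the Cauchy-Schwarz inequality,

$$\sum_{A\in\mathcal A}\mu(A\cap B)^2\ge\tfrac13\,\mu(B)\min\{v,\mu(B)\}.$$

Let $\sigma$ be the restriction of $\mu\otimes\mu$ to $\bigcup_{A\in\mathcal A}A\times A$. For $k_0\le k<k_1$ and $\rho\in[\rho_{k+1},\rho_{k+2}]$, the last inequality and (10) give

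$$\sigma\{\|x-x'\|_\Gamma\le\rho\}\ge\frac16\int\min\{v,\phi_x(\rho/81)\}\,\mu(dx).$$

Finally,

$$\int\|x-x'\|_\Gamma^{-1}d\sigma=\int_0^\infty\sigma\{\|x-x'\|_\Gamma\le\rho\}\,\frac{d\rho}{\rho^2}.$$

Substitute $\rho=81\rho'$, and take the supremum as $k_0\to-\infty$ and $k_1\to\infty$. ∎

*Proof of Corollary 1:* Part (i) follows from (2).

In (ii), (A3) holds because $d>1$. The lower bound is the term $N=1$ of (2). The upper bound follows from Theorem 1(ii), since $\omega_n(v)\le n^{\kappa-1}v^\kappa$ and $\int_0^\infty\phi(\rho)^\kappa\rho^{-2}d\rho<\infty$ when $d\kappa>1$. For a Gaussian design of infinite rank and an independent copy $X'$ of $X$, the vector $\Gamma^{1/2}(X-X')$ is Gaussian of infinite rank. Hence $\phi(\rho)=O(\rho^d)$ for every $d$.

In (iii), both bounds of Theorem 1 have the order of

$$\int_0^{n^{-1/d}}\rho^{d-2}d\rho+n^{\kappa-1}\int_{n^{-1/d}}^1\rho^{d\kappa-2}d\rho+n^{\kappa-1},$$

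which gives the three cases. ∎

*Proof of Lemma 4:* Let $I_k$ be the dyadic interval of length $2^{-k}$ containing $T$, and put $P_k=2^k\nu_\theta(I_k)$. By the differentiation theorem for measures, $P_k$ converges almost surely to a limit $P\in(0,\infty]$. This limit is infinite almost everywhere on the singular part of $\nu_\theta$.

Let $\mu_k$ be the law of $X$ given $(\theta,I_k)$. By martingale convergence, $\mu_k$ almost surely converges weakly to the law of $X$ given $(\theta,T)$. For bounded continuous $F\ge0$,

$$\begin{aligned}\mathbb E\Big[P_k\iint F\,d\mu_k\,d\mu_k\Big]&\le2^k\iint F(x,x')\,\gamma\{|\langle\theta,x-x'\rangle|\le2^{-k}\}\,\mu(dx)\mu(dx')\\&\le\iint\frac{F(x,x')}{\|x-x'\|_\Gamma}\,\mu(dx)\mu(dx').\end{aligned}$$

With the convention $\infty\cdot0=0$, Fatou's lemma gives

$$\mathbb E[P\,F(X,X^*)]\le\iint\frac{F(x,x')}{\|x-x'\|_\Gamma}\,\mu(dx)\mu(dx'). \tag{11}$$

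Replace $F$ by $F\cdot\min\{1,\|x-x'\|_\Gamma\}$. We obtain

$$\mathbb E\big[P\min\{1,\|X-X^*\|_\Gamma\}F(X,X^*)\big]\le\iint F\,d\mu\,d\mu .$$

This is an inequality between finite measures, so it extends to all Borel $F\ge0$. Since $P>0$, it proves (i). With $F=1$, it shows that $X=X^*$ almost surely on $\{P=\infty\}$, which proves (ii).

For (iii), take $F=(1-\|x-x'\|_\Gamma/\rho)_+$ in (11) and let $\rho\to0$. Under (A3), this gives $\mathbb E[P\,\mathbf 1\{X=X^*\}]=0$. ∎

*Proof of Lemma 5:* Work in $L^2(\gamma\otimes\mu;L^2[0,1])$, with norm $\|\cdot\|_*$. Let $E$ and $E_k$ be the conditional expectations given $(\theta,T)$ and $(\theta,I_k)$. Put $g(x)=f(\cdot|x)$, so that $Eg=f_\theta(\cdot|T)$. We first show that

$$\limsup_{k\to\infty}\ \sup_g\|(E-E_k)g\|_*^2\le4L^2\Delta(\mu), \tag{12}$$

where the supremum is over all $g$ allowed by (A2).

By Lemma 4, the off-diagonal part of $Q$ has a density $W\in L^1(\mu\otimes\mu)$. Take a refining sequence of finite partitions $\mathcal G_l$ generating the Borel sets of $\mathcal H$. Let $W_l$ be the conditional expectation of $W$ given $\mathcal G_l\otimes\mathcal G_l$, so that $\|W-W_l\|_1\to0$.

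Write $g=g_0+g_1$, where $g_0$ is the conditional expectation of $g$ given $\mathcal G_l$. Then $\|g_1(x)\|_2\le2L$, and $\iint\langle g_1(x),g_1(x')\rangle W_l\,d\mu\,d\mu=0$. Hence

$$\|(E-E_k)g_1\|_*^2\le\|Eg_1\|_*^2=\int\langle g_1(x),g_1(x')\rangle\,dQ\le4L^2\big(\Delta(\mu)+\|W-W_l\|_1\big).$$

Moreover,

$$\|(E-E_k)g_0\|_*\le L\sum_{A\in\mathcal G_l}\|(E-E_k)\mathbf 1_A\|_{L^2(\gamma\otimes\mu)}.$$

This bound does not depend on $g$, and it tends to zero as $k\to\infty$ by martingale convergence. Letting $k\to\infty$ and then $l\to\infty$ proves (12).

Now fix $k$. For $t$ in a dyadic interval $I$ of length $2^{-k}$, let $\hat f_\theta(\cdot|t)$ be the average of $\Pi_k(Y_i,\cdot)$ over the observations with $\langle\theta,X_i\rangle\in I$. Set it to zero if there are none. Write $\mathbb P_n$ for the empirical mean and $\chi=\mathbf 1_I(\langle\theta,X\rangle)$. On $I$,

$$\nu_\theta(I)\,(\hat f_\theta-\Pi_kE_kg)=(\mathbb P_n-\mathbb E)[\chi\,\Pi_k(Y,\cdot)]-\hat f_\theta\,(\mathbb P_n-\mathbb E)\chi .$$

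By (3) and (6), it follows that

$$\mathbb E\|\hat f_\theta-\Pi_kE_kg\|_2^2\le C2^k\min\{1,\bar a_n/\nu_\theta(I)^2\}.$$

Since $\bar a_n\to0$, dominated convergence gives $\mathbb E\|\hat f-\Pi_kE_kg\|_*^2\to0$, uniformly over the class. Also $\|\Pi_kE_kg-E_kg\|_*\le C2^{-k\beta}$.

Form the truncated ratio estimator from $\hat f_\theta$, and apply (7) with $p_\theta$ and $\hat p_\theta$ replaced by $1$. This gives

$$\limsup_nR_n^0(\mu,a)\le C2^{-2k\beta}+C\sup_g\|(E-E_k)g\|_*^2 .$$

Let $k\to\infty$ and use (12). ∎

*Proof of Lemma 6:* By (A4), $\psi(r)=O(|r|^{-b})$. For $|r|\ge1$, put $\eta=|r|^{-M-2}$. Take a net of $\Theta$ of radius $\eta/|r|$ and a net of $[0,1]$ of radius $\eta^{1/\min(\beta,1)}$. Their product has $O(|r|^{b_1})$ points, where

$$b_1=D(M+3)+\frac{M+2}{\min(\beta,1)}.$$

By (A2) and $\mathbb E\|X\|<\infty$, restricting the suprema in $\Phi$ to these nets changes $\Phi$ by $O(\eta)$, uniformly in $\theta_0$. At each net point $(\theta',y)$, apply (4) to $g(x)=e^{ir\langle\theta',x\rangle}$ and to $g(x)=e^{ir\langle\theta',x\rangle}f(y|x)$. If $b\ge b_1+2M+4$, this yields

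$$\int\Phi(\theta_0,r)^2\gamma(d\theta_0)\le C\eta^2+C|r|^{b_1}\psi(r)\le C|r|^{-2M-4}.$$

Since $\Phi$ is bounded, the Cauchy-Schwarz inequality gives $\iint(1+|r|)^M\Phi\,dr\,d\gamma<\infty$. ∎

*Proof of Lemma 7:* Let $j$ satisfy $2^j\le n^\kappa<2^{j+1}$, and let $(e_m)$ be the Legendre basis of the range of $\Pi_j$, extended by zero outside $[0,1]$. Consider the real and imaginary parts of

$$e^{i\langle\zeta,X\rangle}\quad\text{and}\quad c\,2^{-j/2}e_m(Y)e^{i\langle\zeta,X\rangle},\qquad \zeta\in\{r\theta:|r|\le r_n,\ \theta\in\theta_0+\Theta\}.$$

For a suitable $c$ they are bounded by $1$. Those of the second kind have second moment $O(2^{-j})$.

The set of vectors $\zeta$ has an $n^{-3}$-net with $O(n^{4D+4})$ points. There are thus $O(n^{4D+5})$ functions indexed by this net. Apply Lemma 8 to each of them, with $\ell=\lceil n^{\varepsilon/3}\rceil$, $s=(4D+7)\log n$ and $\eta=\ell s/n$. If $b\ge3(4D+8)/\varepsilon$, the total failure probability is $O(n^{-2})$.

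By Markov's inequality, $n^{-1}\sum_l\|X_l\|\le n^2$ except with probability $O(n^{-2})$. On this event, moving $\zeta$ to the net changes each centred empirical mean by $O(1/n)=O(\eta)$.

Since $\sum_m|e_m(y)|\le C2^{j/2}$, integration over $|r|\le r_n$ bounds the supremum in the lemma by

$$Cr_n\big(\sqrt{2^j\eta}+2^j\eta\big)=O\big(n^{-\beta\kappa+2\varepsilon/3}\log n\big),$$

outside an event of probability $O(n^{-2})$. This proves the lemma. We may take $b_0$ to be the larger of the two bounds on $b$ required here and in Lemma 6. ∎
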